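# THE WORST CASE OF THE METHOD OF CONJUGATE GRADIENTS AT AN ISOLATED EIGENVALUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let A be positive definite, with a simple eigenvalue λ outside an interval [α,β] that contains the rest of its spectrum. Let the usual method of conjugate gradients be applied to Az = b in exact arithmetic, and let the initial error have a component of size σ > 0 along the eigenvector of λ and a remainder of norm at most τ. In this paper the largest possible value of that component after k steps is determined. It is attained by a matrix of order k+1, and once k passes an explicit threshold it is the value of a convex minimax problem for polynomials. For α > 0 this worst case is asymptotic to $\Gamma(\rho_0\rho_1)^k\tau^2/\sigma$. Here $\rho_1$ is the rate in a theorem of Stewart, $\rho_0$ is the convergence factor of the method on [α,β], and Γ is found in closed form. For α = 0 the order is $\rho_1^k/k$, again with an explicit constant. Matching upper and lower bounds are also obtained for an isolated eigenvalue in the interior of a spectrum bounded away from zero. Stewart's bound for general subspaces is replaced by a best possible one that contains no condition number.

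## 1. Introduction

Let A be a positive definite matrix of order n. Starting from a vector $z_0$, the method of conjugate gradients [8] produces approximations $z_k$ to the solution of $Az=b$. In exact arithmetic, which is assumed throughout, the errors $e_k=z-z_k$ satisfy

$$e_k=(I-P)e_0, \tag{1.1}$$

where P is the A-orthogonal projector onto the span of the first k directions. With the usual choice of the initial residual as the first direction, this span is

$$\mathcal K_k=\operatorname{span}\{Ae_0,A^2e_0,\dots,A^ke_0\}.$$

Let $(x_1,X_2)$ be a unitary matrix of eigenvectors of A. Suppose that $x_1$ belongs to an eigenvalue λ lying outside an interval [α,β] that contains the other eigenvalues, and put

$$\sigma=|x_1^He_0|,\qquad \tau=\|X_2^He_0\|.$$

Our subject is the size of the single component $x_1^He_k$.

Stewart [16, Theorem 4.1] gave the following estimate. Let $(u_1,U_2)$ be an orthonormal basis for the range of P, which may be any subspace. Let $\epsilon=\|X_2^Hu_1\|$ and $\kappa=\|A\|\,\|(U_2^HAU_2)^{-1}\|$. If

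$$\lambda-2\epsilon^2\|A\|(1+2\kappa)>0, \tag{1.2}$$

then

$$|x_1^H(I-P)e_0|\le 2\epsilon(\epsilon\sigma+\tau)(1+\kappa^{1/2})\left[1+\frac{\|A\|}{\lambda-2\epsilon^2\|A\|(1+2\kappa)}\right]. \tag{1.3}$$

To apply this to $\mathcal K_k$, set

$$\gamma_0=\frac{\beta+\alpha}{\beta-\alpha},\qquad \gamma_1=\frac{|2\lambda-\alpha-\beta|}{\beta-\alpha},\qquad \rho_i=\gamma_i-\sqrt{\gamma_i^2-1}. \tag{1.4}$$

Kaniel's estimate [9], [16, Theorem 2.1] provides a vector $u_1\in\mathcal K_k$ with

$$\epsilon\le\bar\epsilon=\frac{\beta\tau}{\lambda\sigma\,T_{k-1}(\gamma_1)}, \tag{1.5}$$

where $T_{k-1}$ is the Chebyshev polynomial. The resulting bound is of order $\rho_1^k$, with a factor that may be as large as the square root of the condition number of A.

Much of the later work on isolated eigenvalues, notably [2,18], concerns the norm of the whole error. For norms the worst case is understood. Greenbaum [7] showed that the polynomial minimax bound is attained on k+1 eigenvalues and expressed it by Lagrange polynomials; see also [10]. Individual components have been studied by Chan and Wan [3], who use the angle between an eigenvector and a Krylov subspace to bound what a Galerkin projection leaves along that eigenvector, and by Forsgren [5], for spectra consisting of a large and a small group.

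A rate better than $\rho_1^k$ can be anticipated from two other sources. The Galerkin error in a linear functional is bounded by the product of a primal and a dual error [11,17]. The asymptotic theory of orthogonal polynomials for a fixed measure with mass points [6] also points to the rate $(\rho_0\rho_1)^k$. We therefore claim no novelty for the idea of a product bound. To our knowledge, however, the worst case of a single component has not been determined.

The purpose of this paper is to determine it. We shall give a formula for the worst case at every step and, for an extreme eigenvalue, a bound that is attained at every step beyond an explicit threshold. We shall also find the asymptotic constant for an extreme eigenvalue. For an arbitrary isolated simple eigenvalue we shall show that the product bound is correct up to factors independent of k. As in Greenbaum's theorem, the worst problem depends on k.

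The ideas are as follows. The error is $p(A)e_0$ for a polynomial p with $p(0)=1$. When p is held fixed, the equations that define it are linear in the squared components of $e_0$, so linear programming reduces any problem to one of order k+1. On the other hand, each polynomial q with $q(0)=1$ confines $e_k$ to a sphere, the hypercircle of Prager and Synge [13], and so yields an upper bound. The good choices of q have at λ the sign *opposite* to that of p. The best one equioscillates at k points, as Zolotarev's polynomials do [1], and these points turn out to be the eigenvalues of a worst problem.

Section 2 treats the projected error, Section 3 the reduction to order k+1, and Section 4 the extremal polynomial. The main theorem is proved in Section 5.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and we use the scaled energy product $\langle u,v\rangle=v^HAu/\lambda$, in which $x_1$ has length one. The real polynomials of degree at most k are denoted by $\Pi_k$. The letter E denotes a compact subset of [α,β], where $0\le\alpha<\beta$, that contains the eigenvalues belonging to $X_2$ but does not contain λ. We put

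$$\phi(t)=\sqrt{t/\lambda},\qquad \|q\|_E=\max_{t\in E}\phi(t)|q(t)|.$$

Thus the part of $q(A)e_0$ orthogonal to $x_1$ has energy norm at most $\tau\|q\|_E$.

## 2. The Projected Error

We begin with the sharp form of (1.3) for a general subspace. It requires neither (1.2) nor any separation of λ from the other eigenvalues.

**Theorem 2.1.** Let the eigenvalues belonging to $X_2$ be at most β. Let P be the A-orthogonal projector onto a subspace containing a unit vector $u_1$ with $\|X_2^Hu_1\|\le\epsilon<1$. Set $\hat\tau=\tau\sqrt{\beta/\lambda}$ and

$$d=\min\left\{\sqrt{\frac\beta\lambda}\,\frac{\epsilon}{\sqrt{1-\epsilon^2}},\ \frac{\sigma+\sqrt{\sigma^2+\hat\tau^2}}{\hat\tau}\right\}, \tag{2.1}$$

the second entry being omitted if τ = 0. Then

$$|x_1^H(I-P)e_0|\le\frac{d(\sigma d+\hat\tau)}{1+d^2}. \tag{2.2}$$

For any values of λ, β, ε, σ, τ there is a problem of order two for which equality holds.

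**Proof.** Let $e=(I-P)e_0$ and $\xi=x_1^He$, and let N be the energy norm of $e-\xi x_1$. We may suppose that ξ ≠ 0. From $\langle e,u_1\rangle=0$ we obtain

$$|\xi|\sqrt{1-\epsilon^2}\le N\epsilon\sqrt{\beta/\lambda}.$$

Hence N > 0, and $v=|\xi|/N$ does not exceed the first entry in (2.1). From $\langle e,e\rangle=\langle e,e_0\rangle$ we obtain $|\xi|^2+N^2\le\sigma|\xi|+\hat\tau N$, which says that

$$|\xi|\le f(v)=\frac{v(\sigma v+\hat\tau)}{1+v^2}.$$

The derivative $f'(v)$ has the sign of $\hat\tau+2\sigma v-\hat\tau v^2$. Thus f increases up to the second entry in (2.1) and decreases afterwards, and (2.2) follows.

For equality take $A=\operatorname{diag}(\lambda,\beta)$, $e_0=(\sigma,\tau)^T$, and the subspace spanned by $(1,-d\sqrt{\lambda/\beta})^T$. ∎

If (1.2) holds, then $\beta\epsilon^2<\lambda/2<\lambda(1-\epsilon^2)$. The first entry in (2.1) is then less than one, the second is at least one, and (2.2) reads

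$$|x_1^H(I-P)e_0|\le\frac{\beta\epsilon\,(\epsilon\sigma+\sqrt{1-\epsilon^2}\,\tau)}{\lambda(1-\epsilon^2)+\beta\epsilon^2}.$$

This is smaller than (1.3) by a factor of at least $(1+\kappa^{1/2})\|A\|/\beta$.

Further progress must use the relation between the subspace and $e_0$. From now on the subspace is $\mathcal K_k$ with k ≥ 1, and $x_1$ is scaled so that $x_1^He_0=\sigma>0$. Then $e_k=p(A)e_0$, where $p\in\Pi_k$ minimizes the energy norm of this vector subject to $p(0)=1$. In particular

$$\xi=x_1^He_k=\sigma p(\lambda)$$

is real. When λ lies outside [α,β] we put

$$s=1\ \text{ if }\lambda<\alpha,\qquad s=(-1)^k\ \text{ if }\lambda>\beta. \tag{2.3}$$

This is the sign of $q(\lambda)/q(0)$ for any q of degree k whose zeros are all positive and lie in [α,β].

**Lemma 2.2.** Let $q,r\in\Pi_k$ with $q(0)=1$ and $r(0)=0$.

(a) We have $\xi(\xi-\sigma q(\lambda))\le\tau^2\|q\|_E^2/4$.

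(b) If $q(\lambda)=0$ and $r(\lambda)=1$, then $|\xi|\le\|q\|_E\|r\|_E\,\tau^2/\sigma$.

(c) If $\lambda\notin[\alpha,\beta]$, then $s\xi\ge0$.

**Proof.** Let N be the energy norm of $e_k-\xi x_1$. Since $q(A)e_0-e_k\in\mathcal K_k$,

$$\xi^2+N^2=\langle e_k,q(A)e_0\rangle\le\sigma\xi q(\lambda)+N\tau\|q\|_E. \tag{2.4}$$

Maximizing $N\tau\|q\|_E-N^2$ over N gives (a).

In (b), the inequality (2.4) gives $N\le\tau\|q\|_E$, while $\langle e_k,r(A)e_0\rangle=0$ gives $\sigma|\xi|\le N\tau\|r\|_E$.

In (c) we may suppose that $e_k\ne0$, so that $e_0$ has components at k+1 or more distinct eigenvalues. Then p is the k-th orthogonal polynomial for the weights $\lambda_i^2|x_i^He_0|^2$ at the eigenvalues $\lambda_i$. Its k zeros lie strictly between the least and greatest eigenvalues of A, and hence $p(\lambda)$ has the sign s. ∎

## 3. Constructing a Worst Case

In this section λ may lie inside [α,β], provided that $\lambda\notin E$. We assume that E has at least k positive points, since otherwise $e_k=0$.

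For σ, τ > 0 let $W_k(\sigma,\tau)$ be the supremum of $|x_1^He_k|$ over the following problems. The matrix A is positive definite, of any order, with $Ax_1=\lambda x_1$ and its remaining eigenvalues in E. The initial error satisfies $|x_1^He_0|=\sigma$ and $\|X_2^He_0\|\le\tau$. Lemma 2.2 clearly holds for all these problems.

By a *reference* we mean a set of k positive points $t_1<\dots<t_k$ of E. Let $\omega(t)=\prod_j(t-t_j)$, and let $\ell_j(t)=\omega(t)/[\omega'(t_j)(t-t_j)]$. Interpolation at $\lambda,t_1,\dots,t_k$ gives

$$q(0)=L_0\,q(\lambda)+\sum_{j=1}^kL_j\,q(t_j)\qquad(q\in\Pi_k), \tag{3.1}$$

where

$$L_0=\frac{\omega(0)}{\omega(\lambda)},\qquad L_j=\frac{\lambda\,\ell_j(0)}{\lambda-t_j}.$$

With the reference we associate the two positive numbers

$$L=|L_0|,\qquad S=\sum_{j=1}^k\frac{|L_j|}{\phi(t_j)}.$$

Finally let

$$\eta_k=\min\{\|r\|_E: r\in\Pi_k,\ r(0)=0,\ r(\lambda)=1\}.$$

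Applying (3.1) to the minimizing r, we see that every reference satisfies

$$L\le\eta_kS. \tag{3.2}$$

The following theorem is an analogue, for one component, of Greenbaum's formula [7].

**Theorem 3.1.** With the maximum taken over all references,

$$W_k(\sigma,\tau)=\max\frac{\sigma\tau^2L}{\sigma^2S^2+\tau^2L^2}. \tag{3.3}$$

For a maximizing reference, this value is attained by $A=\operatorname{diag}(\lambda,t_1,\dots,t_k)$ and $e_0=(\sigma,\sqrt{\nu_1},\dots,\sqrt{\nu_k})^T$, where

$$\nu_j=\frac{\tau^2|L_j|}{\phi(t_j)S}. \tag{3.4}$$

Moreover, with $C_k=\max L/S^2$,

$$\frac{C_k\,\tau^2/\sigma}{1+(\eta_k\tau/\sigma)^2}\le W_k(\sigma,\tau)\le C_k\frac{\tau^2}{\sigma}. \tag{3.5}$$

Hence $C_k$ is the least constant for which the second inequality holds for all σ and τ.

**Proof.** We first check that the maxima exist. The number L is bounded above, and (3.1) with $q=1-t/\lambda$ shows that S is bounded away from zero. If $t_1\to0$, then $L\to0$. If the points stay away from zero and two of them coalesce, then $S\to\infty$. In either case both quotients tend to zero, so both maxima are attained.

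Next consider a problem in which the part of $e_0$ orthogonal to $x_1$ is carried by a reference, with squared components $\nu_j>0$ and $\sum\nu_j\le\tau^2$. The values of p minimize

$$\sigma^2p(\lambda)^2+\sum_j\nu_j\phi(t_j)^2p(t_j)^2$$

under the single constraint $L_0p(\lambda)+\sum L_jp(t_j)=1$. It follows that

$$|\xi|=\frac{\sigma L}{L^2+\sigma^2\sum_jL_j^2/(\nu_j\phi(t_j)^2)}.$$

By the Cauchy–Schwarz inequality the sum in the denominator is at least $S^2/\tau^2$, with equality for the weights (3.4). This proves (3.3) for problems of this kind.

Now take any problem with ξ ≠ 0. Let $\mu_i$ be the distinct eigenvalues other than λ, and let $\nu_i$ be the squared norms of the corresponding parts of $e_0$. The orthogonality of $p(A)e_0$ to $\mathcal K_k$ is expressed by

$$\sigma^2p(\lambda)\lambda^m+\sum_i\nu_i\,\phi(\mu_i)^2p(\mu_i)\mu_i^m=0\qquad(m=1,\dots,k). \tag{3.6}$$

Hold p fixed, and minimize $\sum\nu_i$ over the nonnegative solutions of these k equations. This linear program is feasible and bounded, so it has an optimal solution with at most k nonzero weights. Their sum is at most $\tau^2$.

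Since (3.6) still holds, p gives the k-th error for the new weights as well, and ξ is unchanged. There must be exactly k nonzero weights, for otherwise the method would terminate by step k and ξ would vanish. We are thus in the case already treated, and (3.3) is proved.

The inequalities (3.5) follow from (3.2) and (3.3). The last assertion follows on letting $\tau/\sigma\to0$. ∎

The size of $C_k$ can be expressed through the classical quantity

$$M(x)=\max\{|R(x)|:R\in\Pi_{k-1},\ \|R\|_E\le1\}$$

(see [4] for its unweighted form). The number $1/M(0)$ governs the convergence of the method on E alone, and $1/M(\lambda)$ governs the approximation of $x_1$ from a Krylov subspace.

**Theorem 3.2.** Let α > 0, and let δ and D be the least and greatest distances from λ to points of E. Then

$$\frac{\alpha\delta^3}{2\lambda^2D^2}\le C_k\,M(0)M(\lambda)\le\frac{\beta D}{\lambda^2}.$$

**Proof.** Let $R_0$ and $R_1$ be extremal for $M(0)$ and $M(\lambda)$. The upper bound follows from the minimality of $C_k$ and Lemma 2.2(b), with

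$$q(t)=(1-t/\lambda)\frac{R_0(t)}{R_0(0)},\qquad r(t)=\frac{tR_1(t)}{\lambda R_1(\lambda)}.$$

For the lower bound, take the monic polynomial of degree k−1 of least norm, and multiply it by a number a > 0 to obtain a polynomial R with $\|R\|_E=1$. By Chebyshev's alternation theorem there is a reference on which $\phi(t_j)R(t_j)=(-1)^{k-j}$. Thus

$$\frac{R(t)}{\omega(t)}=\sum_j\frac{a_j}{t-t_j},\qquad a_j=\frac1{\phi(t_j)|\omega'(t_j)|},\qquad\sum_ja_j=a. \tag{3.7}$$

By interpolation on this reference,

$$M(0)\le\sum_j\frac{|\ell_j(0)|}{\phi(t_j)}=|\omega(0)|\sum_j\frac{a_j}{t_j}=|R(0)|\le M(0).$$

Equality holds throughout, and therefore

$$S\le\lambda M(0)/\delta,\qquad a|\omega(0)|\ge\alpha M(0). \tag{3.8}$$

We claim that

$$a|\omega(\lambda)|\le2D^2M(\lambda)/\delta. \tag{3.9}$$

If $\lambda\notin[t_1,t_k]$, then (3.7) gives $|R(\lambda)|\ge a|\omega(\lambda)|/D$, which is more than enough.

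Suppose instead that $t_m<\lambda<t_{m+1}$. The zeros of R satisfy $t_j<\theta_j<t_{j+1}$. Hence $\tilde R(t)=R(t)/(t-\theta_m)$ satisfies

$$|\tilde R(\lambda)|\ge a\prod_{j=2}^{k-1}|\lambda-t_j|\ge a|\omega(\lambda)|/D^2.$$

If $|\lambda-\theta_m|\ge\delta/2$, then $|R(\lambda)|\ge\frac\delta2|\tilde R(\lambda)|$. If not, then $\theta_m$ is at distance at least δ/2 from E, and $\|\frac\delta2\tilde R\|_E\le1$. In both cases $M(\lambda)\ge\frac\delta2|\tilde R(\lambda)|$, which proves (3.9).

From (3.8) and (3.9) we get $L\ge\alpha\delta M(0)/(2D^2M(\lambda))$. The lower bound now follows from $C_k\ge L/S^2$ and (3.8). ∎

In both theorems E may be the remaining spectrum of a given matrix with a simple eigenvalue λ. They then describe the worst starting vector for that matrix.

## 4. The Extremal Polynomial

From now on $E=[\alpha,\beta]$, so that λ is an extreme eigenvalue. For every reference $L_0=sL$, and the numbers $L_1,\dots,L_k$ alternate in sign.

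For real y define

$$h(y)=\min\{\|q\|_E:q\in\Pi_k,\ q(0)=1,\ q(\lambda)=-sy\}.$$

The function h is positive and convex, hence continuous. By (3.1), for any reference and any q admitted in this definition,

$$1+Ly=\sum_{j=1}^kL_jq(t_j). \tag{4.1}$$

Consequently

$$h(y)\ge(1+Ly)/S. \tag{4.2}$$

The essential fact is that for y ≥ 0 one of the lines (4.2) is tangent to h, and h has no corner there.

**Lemma 4.1.** At each y ≥ 0 the function h is differentiable, and there is a reference for which

$$h(y)=(1+Ly)/S,\qquad h'(y)=L/S.$$

**Proof.** Let q attain $h(y)$. Call $t\in E$ extremal if $\phi(t)|q(t)|=h(y)$. The extremal points are positive and finite in number, and $t(t-\lambda)$ has the same sign at all of them.

Suppose that q changed sign fewer than k−1 times along these points. Then for some $v\in\Pi_{k-2}$ the polynomial $t(t-\lambda)v(t)$ would have the sign of q at each of them. Subtracting a small multiple of it would reduce $\|q\|_E$ without changing $q(0)$ or $q(\lambda)$. Hence there is a reference $t_1<\dots<t_k$ of extremal points on which q alternates.

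The terms on the right of (4.1) then have a common sign, which is positive because $1+Ly>0$. Thus $Sh(y)=1+Ly$.

We next show that there are no other extremal points. The polynomial q has k−1 zeros separating the $t_j$. Counting multiplicity, it has no further zero in E, for then $sq(\lambda)$ would be positive, whereas $sq(\lambda)=-y\le0$. Since its degree is at most k, all its zeros are real. Hence $\log(\phi|q|)$ is strictly concave on each of the k intervals into which these zeros divide $E\cap(0,\infty)$. Each interval therefore contains only one extremal point.

Finally define $r\in\Pi_k$ by

$$r(\lambda)=-s,\qquad\phi(t_j)r(t_j)=(L/S)\operatorname{sign}L_j\quad(j=1,\dots,k).$$

By (3.1), $r(0)=0$. Hence $h(y+\zeta)\le\|q+\zeta r\|_E$ for real ζ. As ζ → 0, the points at which $\phi|q+\zeta r|$ is greatest approach the set $\{t_1,\dots,t_k\}$, where $\operatorname{sign}q(t_j)=\operatorname{sign}L_j$. At such a point

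$$\phi|q+\zeta r|=\phi|q|+\zeta\,\phi\,r\operatorname{sign}q\le h(y)+\zeta L/S+o(|\zeta|).$$

On the other hand, (4.2) gives $h(y+\zeta)\ge h(y)+\zeta L/S$. Hence $h'(y)=L/S$. ∎

**Lemma 4.2.** The constant $C_k$ of Theorem 3.1 is given by

$$C_k=\min\left\{\frac{\|q\|_E^2}{4|q(0)q(\lambda)|}:q\in\Pi_k,\ s\,q(0)q(\lambda)<0\right\}. \tag{4.3}$$

**Proof.** The right side is the minimum of $h(y)^2/(4y)$ over y > 0. For every reference, (4.2) gives

$$\frac{h(y)^2}{4y}\ge\frac{(1+Ly)^2}{4yS^2}\ge\frac L{S^2}.$$

The first inequality shows that the minimum is attained, and the second that it is at least $C_k$.

At a minimizer, $2yh'(y)=h(y)$. For the reference of Lemma 4.1 this means that $Ly=1$. Then $h(y)^2/(4y)=L/S^2\le C_k$. ∎

To evaluate (4.3) for large k we use the substitution

$$t(w)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4\,(w+w^{-1}),$$

which maps the unit circle onto E. Let $w_0=\rho_0$. Let $w_1=\rho_1$ if λ < α, and $w_1=-\rho_1$ if λ > β. Then

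$$t(w_0)=0,\qquad t(w_1)=\lambda,\qquad w_1^k=s\rho_1^k.$$

With $g=(\sqrt\alpha+\sqrt\beta)/\sqrt\lambda$ we have

$$\phi(t(w))=\tfrac12\,g\,|1-w_0w|\qquad(|w|=1). \tag{4.4}$$

The trial polynomials below are formed in the manner of Bernstein and Szegő [15], with one Blaschke factor inserted to reverse the sign at λ.

**Lemma 4.3.** If α > 0, then $C_k\sim\Gamma(\rho_0\rho_1)^k$ as k → ∞, where

$$\Gamma=\frac{\sqrt{\alpha\beta}}\lambda\,(1-w_0w_1)\left(\frac{\chi^{1/4}+1}{\chi^{1/4}-1}\right)^2,\qquad\chi=\frac{\beta(\lambda-\alpha)}{\alpha(\lambda-\beta)}. \tag{4.5}$$

**Proof.** For $q\in\Pi_k$ let

$$\hat q(w)=g(1-w_0w)\,w^kq(t(w)).$$

This is a polynomial in w. By (4.4) and the maximum principle, $|\hat q|\le2\|q\|_E$ in the unit disk. Since $g^2(1-w_0^2)=4\sqrt{\alpha\beta}/\lambda$, the formula (4.3) may be written

$$C_k=\frac{\sqrt{\alpha\beta}}\lambda\,\frac{(1-w_0w_1)(\rho_0\rho_1)^k}{m_k},\qquad m_k=\max_{q\in\Pi_k,\ \|q\|_E\le1}\big[-\hat q(w_0)\hat q(w_1)\big].$$

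Let $\Delta=|\operatorname{artanh}w_1-\operatorname{artanh}w_0|$. The identity

$$\frac{t(w)-\alpha}{t(w)-\beta}=\left(\frac{1-w}{1+w}\right)^2$$

gives $\Delta=\frac14|\log\chi|$. Thus we must prove that $m_k\to\tanh^2(\Delta/2)$.

For a strictly between $w_0$ and $w_1$, let $B_a(w)=\pm(w-a)/(1-aw)$, with the sign that makes $B_a(w_0)>0$. Then

$$B_a(w_0)=\tanh u,\qquad-B_a(w_1)=\tanh(\Delta-u),$$

where u ranges over (0,Δ) as a varies. The ratio of these two numbers takes every positive value. Since log tanh is concave, their product has the maximum $\tanh^2(\Delta/2)$, attained at $u=\Delta/2$.

Fix a, and let $F_k$ be the Taylor polynomial of degree k of $F(w)=B_a(w)/(1-w_0w)$. Then $F_k\to F$ uniformly on the closed disk. Define $q_k\in\Pi_k$ by

$$g\,q_k(t(w))=w^{-k}F_k(w)+w^kF_k(1/w).$$

By the maximum principle the polynomials $w^kF_k(1/w)$ are uniformly bounded in the disk, so that

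$$\hat q_k(w)\to B_a(w)\qquad(|w|<1). \tag{4.6}$$

Let $\psi(\vartheta)$ be a continuous argument of $F(e^{i\vartheta})$. By (4.4), at the point $t=t(e^{i\vartheta})$,

$$\phi(t)q_k(t)=\cos(k\vartheta-\psi(\vartheta))+o(1) \tag{4.7}$$

uniformly for $0\le\vartheta\le\pi$. Hence $\|q_k\|_E\le1+o(1)$. The choice $u=\Delta/2$ now gives $\liminf m_k\ge\tanh^2(\Delta/2)$.

For the opposite inequality, let a again be arbitrary. The function F is real on the real axis, has exactly one zero in the disk, and has none on the circle. Hence $\psi(0)$ is a multiple of π and $\psi(\pi)=\psi(0)+\pi$. The argument of the cosine in (4.7) therefore passes in order through k consecutive multiples of π. This yields a reference on which $\phi q_k$ alternates, with moduli $1+o(1)$ uniformly.

By (4.6), both $q_k(0)$ and $-L_0q_k(\lambda)$ are positive for large k. Hence (3.1) gives, for this reference,

$$q_k(0)-L_0q_k(\lambda)=(1+o(1))S. \tag{4.8}$$

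Suppose now that $\limsup m_k>\tanh^2(\Delta/2)$. Along a subsequence there are then $v_k\in\Pi_k$ with $\|v_k\|_E\le1$ and

$$\hat v_k(w_0)\to b_0>0,\qquad\hat v_k(w_1)\to-b_1<0,\qquad b_0b_1>\tanh^2(\Delta/2).$$

Choose a so that $(b_0,-b_1)=\theta\,(B_a(w_0),B_a(w_1))$ for some θ > 0. Necessarily θ > 1. By (4.6), both $v_k(0)/q_k(0)$ and $v_k(\lambda)/q_k(\lambda)$ tend to θ. Since the two terms on the left of (4.8) are positive,

$$v_k(0)-L_0v_k(\lambda)=(\theta+o(1))S.$$

But (3.1) bounds the left side by S. This contradiction completes the proof. ∎

The case α = 0 corresponds to a largest eigenvalue with no restriction on the condition of A. For λ > β put

$$c_k=\frac{\sqrt{\beta/\lambda}}{4(2k-1)\,T_{2k-1}(\sqrt{\lambda/\beta})}. \tag{4.9}$$

**Lemma 4.4.** If α = 0, then $c_{k+1}\le C_k\le c_k$ for every k ≥ 1, and as k → ∞

$$C_k\sim c_{k+1}\sim\frac{\beta(1+\rho_1)}{8\lambda}\,\frac{\rho_1^k}k.$$

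**Proof.** The function $Q_k(t)=\sqrt{\lambda/t}\;T_{2k+1}(\sqrt{t/\beta})$ is a polynomial of degree k. It satisfies $\|Q_k\|_E=1$ and

$$4Q_k(0)Q_k(\lambda)=(-1)^k/c_{k+1}.$$

Hence $Q_{k-1}$ is admissible in (4.3), and $C_k\le c_k$.

The function $\phi Q_k$ takes the values ±1 alternately at k+1 positive points of E. Interpolation at these points shows that every $q\in\Pi_k$ with $\|q\|_E\le1$ satisfies $|q(0)|\le|Q_k(0)|$ and $|q(\lambda)|\le|Q_k(\lambda)|$. Hence $C_k\ge c_{k+1}$. The asymptotic form of $c_{k+1}$ follows from $2\sqrt{\lambda/\beta}=\rho_1^{1/2}+\rho_1^{-1/2}$.

It remains to bound $C_k$ asymptotically from above. Let G be a fixed real polynomial with $|G|\le1$ on the unit circle and $G(1)G(w_1)<0$. For $k\ge\deg G$ the formula

$$g\,q(t(w))=\frac{w^{-k}G(w)-w^{k+1}G(1/w)}{1-w}$$

defines $q\in\Pi_k$, since the right side is a Laurent polynomial of degree at most k that is invariant under $w\mapsto1/w$. Here $w_0=1$ and $g^2=\beta/\lambda$, and (4.4) gives $\|q\|_E\le1$. Also

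$$g\,q(0)=(2k+1)G(1)-2G'(1),\qquad g\,q(\lambda)=\frac{s\rho_1^{-k}\,(G(w_1)+o(1))}{1+\rho_1}.$$

By (4.3),

$$\limsup_{k\to\infty}k\rho_1^{-k}C_k\le\frac{\beta(1+\rho_1)}{8\lambda\,|G(1)G(w_1)|}.$$

Take for G a rescaled Taylor polynomial, of high degree, of $(w-a)/(1-aw)$ with a < 1 close to 1. This makes $G(1)G(w_1)$ as close to −1 as we please. ∎

## 5. The Main Result

We can now collect these results. For ease of reference the hypotheses are restated.

**Theorem 5.1.** Let $E=[\alpha,\beta]$ with $0\le\alpha<\beta$, let λ > 0 lie outside E, and let σ, τ > 0. Consider all positive definite matrices having a unit eigenvector $x_1$ for λ and their remaining eigenvalues in E, and all initial errors with $|x_1^He_0|=\sigma$ and $\|X_2^He_0\|\le\tau$. Let $W_k$ be the largest value of $|x_1^He_k|$ after k ≥ 1 steps of the method of conjugate gradients, started along the initial residual. Let s be given by (2.3), and $\gamma_1,\rho_0,\rho_1$ by (1.4).

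(i) The value $W_k$ is attained by a matrix of order k+1, and

$$W_k\le\inf_{q\in\Pi_k,\ q(0)=1}\ \frac12\left[s\sigma q(\lambda)+\sqrt{\sigma^2q(\lambda)^2+\tau^2\|q\|_E^2}\right]. \tag{5.1}$$

The infimum is attained and equality holds whenever $\eta_k\tau\le\sigma$, and in particular whenever

$$T_{k-1}(\gamma_1)\ge(\beta/\lambda)^{3/2}\,\tau/\sigma. \tag{5.2}$$

(ii) For every k, the least constant such that $W_k\le C_k\tau^2/\sigma$ for all σ and τ is given by (4.3).

(iii) As k → ∞ with the other quantities fixed,

$$W_k\sim\Gamma\,(\rho_0\rho_1)^k\,\frac{\tau^2}\sigma\quad\text{if }\alpha>0,\qquad\quad W_k\sim\frac{\beta(1+\rho_1)}{8\lambda}\,\frac{\rho_1^k}k\,\frac{\tau^2}\sigma\quad\text{if }\alpha=0,$$

where Γ is given by (4.5).

**Proof.** That $W_k$ is attained in order k+1 is part of Theorem 3.1. By Lemma 2.2(c), $\xi=s|\xi|$. Lemma 2.2(a) therefore becomes

$$|\xi|\,\big(|\xi|-s\sigma q(\lambda)\big)\le\tau^2\|q\|_E^2/4,$$

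and solving for $|\xi|$ gives (5.1).

The right side of (5.1) is the infimum over real y of

$$\Phi(y)=\tfrac12\left[\sqrt{\sigma^2y^2+\tau^2h(y)^2}-\sigma y\right].$$

This function is positive and satisfies

$$\Phi\,(\Phi+\sigma y)=\tau^2h^2/4. \tag{5.3}$$

To prove equality it suffices to find one y with $\Phi(y)\le W_k$.

Assume that $\eta_k\tau\le\sigma$. By Lemma 4.1, Φ is differentiable at every y ≥ 0. By the same lemma and (3.2),

$$2\Phi'(0)=\tau h'(0)-\sigma\le\tau\eta_k-\sigma\le0.$$

By (4.2), $\Phi(y)\to\infty$ as y → ∞. Hence Φ has a minimum on [0,∞), and $\Phi'(y)=0$ there, even if the minimum occurs at zero.

Take the reference that Lemma 4.1 provides for this y. Differentiating (5.3) gives

$$\sigma\Phi=\frac{\tau^2hL}{2S}. \tag{5.4}$$

Dividing (5.3) by (5.4) gives $\Phi+\sigma y=\sigma Sh/(2L)$. Since $Sh=1+Ly$, these two relations may be written

$$1+Ly=\frac{2\sigma S^2}{\tau^2L}\,\Phi,\qquad1-Ly=\frac{2L}\sigma\,\Phi.$$

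Adding them and using (3.3), we obtain

$$\Phi(y)=\frac{\sigma\tau^2L}{\sigma^2S^2+\tau^2L^2}\le W_k,$$

as required.

Now let

$$R(t)=T_{k-1}\!\left(\frac{2t-\alpha-\beta}{\beta-\alpha}\right). \tag{5.5}$$

The choice $r(t)=tR(t)/(\lambda R(\lambda))$ shows that

$$\eta_k\le\frac{(\beta/\lambda)^{3/2}}{T_{k-1}(\gamma_1)}.$$

Thus (5.2) implies $\eta_k\tau\le\sigma$, which completes (i).

Part (ii) follows from Theorem 3.1 and Lemma 4.2. Finally, since $\eta_k\to0$, the inequalities (3.5) give $W_k\sim C_k\tau^2/\sigma$. Part (iii) then follows from Lemmas 4.3 and 4.4. ∎

In the notation of (1.5), condition (5.2) says that $\beta\bar\epsilon^2\le\lambda$. It therefore holds whenever Stewart's hypothesis (1.2) holds with the a priori value $\bar\epsilon$ in place of ε. In that range no bound depending only on λ, α, β, σ, τ and k can be smaller than (5.1). At earlier steps we do not assert equality in (5.1), but the exact value is still given by (3.3).

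When λ is the largest eigenvalue, the polynomial (5.5) is admissible in (4.3). Also $C_k$ can only increase when E is enlarged to [0,β]. Hence for every k ≥ 1,

$$|x_1^He_k|\le\frac{\tau^2}{\sigma}\,\min\left\{\frac{\beta}{4\lambda\,T_{k-1}(\gamma_0)T_{k-1}(\gamma_1)},\ c_k\right\}.$$

The second entry, defined in (4.9), does not involve α. Thus arbitrarily bad conditioning can deprive this component of the factor $\rho_0^k$, but a factor of order 1/k remains in its place. By Lemma 4.4, $c_k$ is within one iteration of the best constant that is independent of α. For the example of [16], in which λ = 1 and the other eigenvalues are at most 1/2, the first five values of $c_k$ are

$$1/8,\quad1/120,\quad1/1160,\quad1/9464,\quad1/70920.$$

When λ is the smallest eigenvalue, the polynomial $(t-\lambda/2)R(t)$ is admissible in (4.3). It gives, for every k ≥ 1,

$$|x_1^He_k|\le\frac{\tau^2}\sigma\,\frac{(\beta/\lambda)^3}{T_{k-1}(\gamma_0)T_{k-1}(\gamma_1)}.$$

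Here the dependence on the conditioning is genuine. If λ → 0 with α and β fixed, then $\chi-1$ is of exact order λ, and the constant Γ in (4.5) is of exact order $\lambda^{-3}$. The exponent three in this bound therefore cannot be lowered.

All these statements depend on exact arithmetic. For the effect of rounding errors in the presence of isolated eigenvalues, see [12,14].
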